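# Sharp Limits to Improved Gaussian Mean Matrix Estimation in Ultra-High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the usual estimator of a $p\times q$ Gaussian mean matrix $\theta$ can be improved under invariant quadratic loss, when the covariance matrix $\Sigma$ is unknown and is estimated with $m$ degrees of freedom, $q\le m<p$. We complement the dominance theorem of Foroushani and Nkurunziza (2023) in three ways. First, once $p/m$ exceeds an absolute constant, we give for every spectrum of $\Sigma$ a finite-sample lower bound on an average risk of every estimator whose risk is bounded. Second, we show that the bound is sharp when $m\to\infty$ and $\operatorname{tr}\Sigma^2/(m\|\Sigma\|^2)\to\infty$. The largest risk reduction that a minimax estimator can then guarantee, over all eigenvectors of $\Sigma$ and all $\theta$ with $\operatorname{tr}(\theta^\top\Sigma\theta)\le\tau q\operatorname{tr}\Sigma^2$, is asymptotically
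$$\frac{qm}{1+\tau}\cdot\frac{(\operatorname{tr}\Sigma)^2}{p\operatorname{tr}\Sigma^2}.$$
Their James–Stein estimator attains it, with a constant $q/2$ times the largest one that their theorem permits. Third, we show that if $m\to\infty$ and $p/m^2\to\infty$, a single large eigenvalue can deprive their whole class of almost all the attainable reduction. We construct minimax estimators that attain the sharp limit when up to $o(m)$ arbitrarily large eigenvalues are added to a spectrum as above. They attain the optimal order for power-law spectra once $m$ and $p/m$ exceed absolute constants.

## 1. Introduction

Starting from the work of Foroushani and Nkurunziza (2023), we ask how much risk can be saved by shrinking the sample mean of a $p\times q$ Gaussian matrix whose covariance $\Sigma$ is unknown. In genomic or imaging studies, the number $p$ of variables can be far larger than the number $m$ of degrees of freedom available for estimating $\Sigma$, and the sample covariance matrix is then singular.

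Chételat and Wells (2012) showed, for $q=1$, that James–Stein estimators built on the Moore–Penrose inverse still dominate the sample mean. Tsukuma and Kubokawa (2015) and Foroushani and Nkurunziza (2023) treated mean matrices. These results leave open whether some other estimator could save much more. The last paper also asks how the saving is related to the mean matrix, and whether its dominance conditions can be relaxed.

In this paper, we address these questions in three steps. First, for $p/m$ above an absolute constant, we bound the average saving of every estimator with bounded risk in terms of the eigenvalues of $\Sigma$. The bound holds even if the estimator is designed for those eigenvalues. Second, when $m\to\infty$ and $\operatorname{tr}\Sigma^2\gg m\|\Sigma\|^2$, we find the exact asymptotic value of the best guaranteed saving. At $\theta=0$ it is $qm$ times the sphericity index $(\operatorname{tr}\Sigma)^2/(p\operatorname{tr}\Sigma^2)$ of Box (1954), and the Moore–Penrose James–Stein estimator attains it once its constant is suitably chosen. Third, we show that this optimality can fail completely for spiked covariance matrices, and we restore it by removing the leading sample eigenvectors from the shrinkage term.

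The paper is organized as follows. Section 2 gives the model and two preliminary results. Section 3 contains the main results, and Section 4 evaluates them for some standard covariance matrices. Section 5 concludes. The longer proofs are in Appendices A and B.

## 2. Statistical model and some preliminary results

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. For a real random variable $U$, let $[U]_s=(\mathrm E|U|^s)^{1/s}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants whose values may change, and $C_0$ is a fixed, sufficiently large absolute integer.

**Assumption 1.** We observe independent matrices $X$ and $Y$. The $p\times q$ matrix $X-\theta$ has independent $\mathcal N_p(0,\Sigma)$ columns, and the $m\times p$ matrix $Y$ has independent $\mathcal N_p(0,\Sigma)$ rows. Here $q\le m<p$, and $\theta$ and the positive definite matrix $\Sigma$ are unknown.

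This assumption holds throughout. A sample of $n+1$ matrices as in Foroushani and Nkurunziza (2023) reduces to it, with $m=nq$. Put $S=Y^\top Y$ and $\nu=m+q$. The risk of $X$ under invariant quadratic loss is the minimax value $pq$. We define the *gain* of an estimator $\delta=\delta(X,Y)$ by
$$\Gamma(\delta)=\Gamma(\delta;\theta,\Sigma)=pq-\mathrm E\,|\Sigma^{-1/2}(\delta-\theta)|^2 .$$
Thus $\delta$ is minimax if and only if $\Gamma(\delta)\ge0$ for all $(\theta,\Sigma)$.

Let $\ell_1>\dots>\ell_m$ be the positive eigenvalues of $S$, with unit eigenvectors $o_1,\dots,o_m$. For $0\le k<m$ and $a\ge0$, let
$$P_k=\sum_{i=k+1}^m o_io_i^\top,\qquad F_k=\operatorname{tr}(X^\top S^+P_kX),\qquad \delta_{k,a}=X-\frac{a}{F_k}P_kX. \tag{2.1}$$
We also set
$$b_k=q(m-k)-2,\qquad a_k=\frac{b_k}{p-m+3},\qquad \hat\theta_k=\delta_{k,a_k}.$$

For $m\ge p$, we refer to Bilodeau and Kariya (1989) and Konno (1991). For $m<p$, the estimators of Chételat and Wells (2012) and Foroushani and Nkurunziza (2023) have the form $X-\phi\,SS^+X$ with a random scalar $\phi$. Those of Tsukuma and Kubokawa (2015) have the form $X-SS^+X\Phi$ with a random $q\times q$ matrix $\Phi$. Foroushani and Nkurunziza work with $S/q$, so their estimator with a constant function $r$ is $\delta_{0,r/q}$, and their Theorem 3.2 covers $a\le2a_0/q$. We know of no earlier result that compares the gain of these estimators with that of all minimax estimators.

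Fix a spectrum $\sigma=(\sigma_1\ge\dots\ge\sigma_p>0)$. Put $\Lambda=\operatorname{diag}(\sigma)$ and $T_s=\sum_{j>k}\sigma_j^s$. The parameters with this spectrum can be written as
$$\Sigma=O\Lambda O^\top,\qquad \theta=O\Lambda^{1/2}\xi, \tag{2.2}$$
with $O$ orthogonal. For $\tau\ge0$, let $\Theta_k(\sigma,\tau)$ be the set of pairs (2.2) for which the rows $\xi_j$ of $\xi$ satisfy
$$\sum_{j>k}\sigma_j^2|\xi_j|^2\le\tau qT_2,\qquad \sum_{j\le k}|\xi_j|^2\le\tau q\sqrt{km}. \tag{2.3}$$
For $k=0$, this says that $\operatorname{tr}(\theta^\top\Sigma\theta)\le\tau q\operatorname{tr}\Sigma^2$. For $\tau=0$, it says that $\theta=0$. The *best guaranteed gain* is
$$\Gamma_k^*(\sigma,\tau)=\sup_{\delta\text{ minimax}}\ \inf_{\Theta_k(\sigma,\tau)}\Gamma(\delta).$$
The estimator in this supremum may depend on $\sigma$, $\tau$ and $k$.

Our first result restricts the form of the competing estimators.

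**Proposition 2.1.** *If the risk of $\delta$ is bounded over all $(\theta,\Sigma)$, then $\delta=X-Y^\top A$ almost surely, for some measurable $m\times q$ matrix $A=A(X,Y)$.*

The proof is in Appendix A. A related observation, that random singular covariances force an estimator into the span of the data, is used for private mean estimation by Gaucher et al. (2026, Section 4).

The ideal choice of $A$ depends on Mahalanobis inner products of the observations. When the eigenvectors of $\Sigma$ are unknown, only the Euclidean inner products are available. The next result limits what the latter reveal about the former. For a level $L>0$, let
$$d_j=\min(1,\sigma_j/L),\qquad D=\operatorname{diag}(d_j),\qquad t_s=\operatorname{tr}D^s .$$
We will require
$$t_2\ge C_0\nu . \tag{2.4}$$
If $p\ge C_0\nu$, every spectrum satisfies (2.4) with $L=\sigma_{C_0\nu}$. For a $\nu\times p$ standard Gaussian matrix $Z$, define
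$$H_s=ZD^sZ^\top,\qquad K_s=Z\Lambda D^sZ^\top,\qquad M=K_0K_1^{-1},\qquad Q=K_2K_1^{-1},$$
$$\Omega=H_1-t_1I+(\operatorname{tr}Q)I+Q .$$

**Proposition 2.2.** *Suppose that (2.4) holds, and let $\eta=\sqrt{\nu/t_2}+1/\nu$. Then*

*(i)* $\ \mathrm E[H_0\mid K_0]=(p-\nu-1)I+\mathrm E[M\Omega\mid K_0]$;

*(ii)* $\ \mathrm E\big[\|H_0^{-1}\|\,|M\Omega|^2\big]\le(1+C\eta)\,\nu^2\,t_1^2/(p\,t_2)$.

The proof is in Appendix A. Part (i) replaces $H_0$ by a less variable quantity with the same conditional mean, in the spirit of the Fisher information inequality of Stam (1959).

## 3. Main results

In this section, we first show that the estimators $\hat\theta_k$ are minimax and bound their gain from below. We then bound the gain of all competitors from above, and compare the two bounds.

**Lemma 3.1.** *Let $0\le k<m$, $\varepsilon>0$ and $g_\varepsilon=P_kX/(F_k+\varepsilon)$. Then*

*(i)* $\ \mathrm E\langle X-\theta,\Sigma^{-1}g_\varepsilon\rangle=\mathrm E\left[\dfrac{q(m-k)}{F_k+\varepsilon}-\dfrac{2F_k}{(F_k+\varepsilon)^2}\right]$;

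*(ii)* $\ \mathrm E|\Sigma^{-1/2}g_\varepsilon|^2\le(p-m+3)\,\mathrm E\left[\dfrac1{F_k+\varepsilon}\right]$.

The proof is in Appendix B. It uses the integration by parts of Stein (1981), applied to $Y$ as in Konno (2009) and Chételat and Wells (2012).

**Theorem 3.1.** *Suppose that $q(m-k)>2$. Then $\mathrm E[1/F_k]<\infty$ and, for all $a\ge0$ and all $(\theta,\Sigma)$,*
$$a\{2b_k-a(p-m+3)\}\,\mathrm E[1/F_k]\le\Gamma(\delta_{k,a})\le2ab_k\,\mathrm E[1/F_k].$$
*In particular, $\delta_{k,a}$ dominates $X$ for $0<a<2a_k$.*

*Proof.* By Lemma 3.1, the risk of $X-a_kg_\varepsilon$ is at most $pq-a_kb_k\mathrm E[1/(F_k+\varepsilon)]$. Risks are nonnegative, so monotone convergence gives $\mathrm E[1/F_k]\le pq/(a_kb_k)$. We now let $\varepsilon\downarrow0$, using monotone convergence in part (ii) and then dominated convergence in part (i). This gives
$$\mathrm E|\Sigma^{-1/2}g_0|^2\le(p-m+3)\mathrm E[1/F_k],\qquad \mathrm E\langle X-\theta,\Sigma^{-1}g_0\rangle=b_k\mathrm E[1/F_k].$$
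Expanding the loss of $X-ag_0$ completes the proof. ∎

For $k=0$, this range is $q$ times that of Foroushani and Nkurunziza (2023). That case is implicit in their risk computation and in Tsukuma and Kubokawa (2015). The new point is that leading eigenvectors can be removed without losing minimaxity.

The next lemma separates the large and small eigenvalues of $\Sigma$, as Bartlett et al. (2020) do for minimum norm regression. Their variance term is $\mathrm E[F_0\mid Y]/q$ at $\theta=0$, and $T_1^2/T_2$ is their effective rank $R_k$.

**Lemma 3.2.** *Suppose that $m\ge5$, $0\le k\le m/2$ and (2.4) holds. Then, on $\Theta_k(\sigma,\tau)$,*
$$\Gamma(\hat\theta_k)\ge\frac{b_k^2}{pqm(1+\tau)}\left(\frac{L\,t_1\big(1-C\sqrt{m/t_2}\big)}{\sqrt{T_2}+C(k/m)^{1/4}\sqrt{T_2+m\sigma_{k+1}^2}}\right)^2,$$
*and the factor $1-C\sqrt{m/t_2}$ is at least $1/2$.*

*Proof.* By orthogonal equivariance, we may take $O=I$. Write $Y=Z\Lambda^{1/2}$ and $X=\Lambda^{1/2}\tilde X$, where $Z$ is now $m\times p$. Let the subscripts $\mathrm h$ and $\mathrm t$ refer to the first $k$ and the last $p-k$ coordinates. Terms with subscript $\mathrm h$ are absent if $k=0$. Put
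$$G=Z_{\rm t}\Lambda_{\rm t}Z_{\rm t}^\top,\qquad \Delta=\|G-T_1I\|.$$
Since $YY^\top=G+Z_{\rm h}\Lambda_{\rm h}Z_{\rm h}^\top$, Weyl's inequalities give $|\ell_i-T_1|\le\Delta$ for $i>k$.

Let $\mathcal L=\operatorname{diag}(\ell_{k+1},\dots,\ell_m)$, and let the rows of $R$ be corresponding orthonormal eigenvectors of $YY^\top$. Then $F_k=|\mathcal L^{-1}RYX|^2$. The equation $RYY^\top=\mathcal LR$ gives
$$RZ_{\rm h}\Lambda_{\rm h}=(\mathcal LR-RG)\,Z_{\rm h}(Z_{\rm h}^\top Z_{\rm h})^{-1},\qquad \|\mathcal LR-RG\|\le2\Delta .$$
Since $YX=Z_{\rm t}\Lambda_{\rm t}\tilde X_{\rm t}+Z_{\rm h}\Lambda_{\rm h}\tilde X_{\rm h}$, it follows that
$$\ell_m\sqrt{F_k}\le|Z_{\rm t}\Lambda_{\rm t}\tilde X_{\rm t}|+2\Delta\,|Z_{\rm h}(Z_{\rm h}^\top Z_{\rm h})^{-1}\tilde X_{\rm h}|. \tag{3.1}$$
By (2.3) and the mean of an inverse Wishart matrix,
$$\mathrm E|Z_{\rm t}\Lambda_{\rm t}\tilde X_{\rm t}|^2\le qm(1+\tau)T_2,$$
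$$\mathrm E|Z_{\rm h}(Z_{\rm h}^\top Z_{\rm h})^{-1}\tilde X_{\rm h}|^2=\frac{\mathrm E|\tilde X_{\rm h}|^2}{m-k-1}\le4q(1+\tau)\sqrt{k/m}.$$
The variable $\Delta$ is independent of $(Z_{\rm h},\tilde X_{\rm h})$, and $\mathrm E\Delta^2\le Cm(T_2+m\sigma_{k+1}^2)$ by Lemma A.1(i). Minkowski's inequality in (3.1) therefore gives
$$\mathrm E[\ell_m^2F_k]\le qm(1+\tau)\Big(\sqrt{T_2}+C(k/m)^{1/4}\sqrt{T_2+m\sigma_{k+1}^2}\Big)^2 .$$

Further, $YY^\top\succeq LZDZ^\top$ and $t_1\ge t_2\ge m$. Hence Lemma A.1(i) gives $\mathrm E\ell_m\ge Lt_1(1-C\sqrt{m/t_2})$, and the last factor is at least $1/2$ because $C_0$ is large. By the Cauchy–Schwarz inequality,
$$\mathrm E[1/F_k]\ge(\mathrm E\ell_m)^2/\mathrm E[\ell_m^2F_k].$$
The result follows from Theorem 3.1, since $p-m+3\le p$. ∎

We turn to the bound for arbitrary estimators. Let $\pi_{\sigma,\tau}$ be the law of the pair (2.2) when $O$ is Haar distributed and, independently, $\xi$ has independent $\mathcal N(0,\tau)$ entries.

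**Theorem 3.2.** *Let $\sigma$ be any spectrum, let $\tau\ge0$, and suppose that (2.4) holds. Then every estimator $\delta$ with bounded risk satisfies*
$$\int\Gamma(\delta)\,d\pi_{\sigma,\tau}\le\Big(1+C\sqrt{\nu/t_2}+C/\nu\Big)\,\frac{qm}{1+\tau}\cdot\frac{t_1^2}{p\,t_2}.$$

*Proof.* Write $X=O\Lambda^{1/2}(\xi+\zeta)$ and $Y=Z_2\Lambda^{1/2}O^\top$, with $\zeta$ and $Z_2$ standard Gaussian. Put $\gamma=(1+\tau)^{-1/2}$ and $Z_1=\gamma(\xi+\zeta)^\top$. Stacking $Z_1$ above $Z_2$ gives a $\nu\times p$ standard Gaussian matrix $Z$ independent of $O$. We have $\mathrm E[\zeta\mid Z,O]=\gamma Z_1^\top$.

By Proposition 2.1, the loss of $\delta$ is $|\zeta-Z_2^\top A|^2$, where $A$ is a function of $W=Z\Lambda^{1/2}O^\top$. Since the risk is bounded, $Z_2^\top A$ is square integrable. Hence
$$\int\Gamma(\delta)\,d\pi_{\sigma,\tau}=\mathrm E\big[2\gamma\langle A,Z_2Z_1^\top\rangle-|Z_2^\top A|^2\big]. \tag{3.2}$$

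Two values of $Z\Lambda^{1/2}$ with the same Gram matrix $K_0$ differ by an orthogonal factor on the right. So the law of $W$ given $Z$ depends only on $K_0$. As $K_0=WW^\top$, the law of $Z$ given $W$ is its law given $K_0$.

Let $\Xi$ be the lower left $m\times q$ block of $M\Omega$. The same block of $H_0$ is $Z_2Z_1^\top$, so Proposition 2.2(i) gives $\mathrm E[Z_2Z_1^\top\mid W]=\mathrm E[\Xi\mid W]$. After conditioning on $W$ in (3.2), we may therefore replace $Z_2Z_1^\top$ by $\Xi$. Since $|Z_2^\top A|^2\ge|A|^2/\|H_0^{-1}\|$, we have
$$2\gamma\langle A,\Xi\rangle-|Z_2^\top A|^2\le\gamma^2\|H_0^{-1}\|\,|\Xi|^2 .$$

Permuting the rows of $Z$ shows that $\mathrm E[\|H_0^{-1}\|(M\Omega)_{ij}^2]$ is the same for all $i\ne j$. Consequently
$$\int\Gamma(\delta)\,d\pi_{\sigma,\tau}\le\frac{\gamma^2qm}{\nu(\nu-1)}\,\mathrm E\big[\|H_0^{-1}\|\,|M\Omega|^2\big].$$
Proposition 2.2(ii) completes the proof. ∎

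Boundedness of the risk cannot be dropped, since the linear rule $\tau X/(1+\tau)$ has average gain $pq/(1+\tau)$.

We now give the main result. To pass from the average gain to the guaranteed gain, we use a Gaussian prior that concentrates on the parameter set, as in Pinsker (1980).

**Theorem 3.3.** *Consider any sequence of $(p,q,m,k,\sigma,\tau)$ such that*
$$m\to\infty,\qquad \frac km\to0,\qquad \frac{T_2}{m\sigma_{k+1}^2}\to\infty. \tag{3.3}$$
*Then*
$$\Gamma_k^*(\sigma,\tau)\ \sim\ \inf_{\Theta_k(\sigma,\tau)}\Gamma(\hat\theta_k)\ \sim\ \frac{qm}{1+\tau}\cdot\frac{T_1^2}{p\,T_2}.$$

*Proof.* Denote the last expression by $\rho$, and take $L=\sigma_{k+1}$. Since $T_1/L\ge T_2/L^2\gg m$, we have
$$t_s=k+T_s/L^s\sim T_s/L^s\qquad(s=1,2).$$
Also $\nu\le2m$, so $t_2/\nu\to\infty$. As $b_k\sim qm$, Lemma 3.2 gives $\inf\Gamma(\hat\theta_k)\ge(1-o(1))\rho$. By Theorem 3.1, $\hat\theta_k$ is minimax, so this infimum is at most $\Gamma_k^*(\sigma,\tau)$.

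For the converse, fix $\varepsilon\in(0,1)$ and let $\pi=\pi_{\sigma,(1-\varepsilon)\tau}$. If $\tau=0$, then (2.3) holds surely under $\pi$. Otherwise, its first inequality fails with probability at most $2L^2/(\varepsilon^2qT_2)$, by Chebyshev's inequality. Its second fails with probability at most $\sqrt{k/m}$, by Markov's inequality. Hence $\pi(\Theta_k(\sigma,\tau))\to1$.

A minimax estimator has nonnegative gain everywhere. Theorem 3.2 thus gives, uniformly over minimax $\delta$,
$$\pi(\Theta_k(\sigma,\tau))\inf_{\Theta_k(\sigma,\tau)}\Gamma(\delta)\le\int\Gamma(\delta)\,d\pi\le\frac{1+o(1)}{1-\varepsilon}\,\rho .$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

The eigenvalues $\sigma_1,\dots,\sigma_k$ may be arbitrarily large, and $\hat\theta_k$ uses neither $\sigma$ nor $\tau$. If (3.3) holds for $k$, it also holds for any larger $k'=o(m)$, and $T_1,T_2$ change only by factors $1+o(1)$. So overestimating the number of large eigenvalues in this way does not change the limit.

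**Corollary 3.1.** *Suppose that $m\to\infty$ and $\operatorname{tr}\Sigma^2/(m\|\Sigma\|^2)\to\infty$. The latter holds, for instance, if $p/m\to\infty$ and $\Sigma$ has bounded condition number. Then*
$$\Gamma_0^*(\sigma,\tau)\sim\frac{qm}{1+\tau}\cdot\frac{(\operatorname{tr}\Sigma)^2}{p\operatorname{tr}\Sigma^2},$$
*and this value is attained asymptotically by*
$$\hat\theta_0=X-\frac{qm-2}{p-m+3}\cdot\frac{SS^+X}{\operatorname{tr}(X^\top S^+X)} .$$
*A constant $a\le2a_0/q$ guarantees at most a fraction $4/q$ of $\Gamma_0^*(\sigma,\tau)$.*

*Proof.* Apply Theorem 3.3 with $k=0$. For the last statement, Theorem 3.1 gives $\Gamma(\delta_{0,a})\le2(a/a_0)\Gamma(\hat\theta_0)$ at every parameter point. ∎

Without (3.3), the two bounds still agree in order, provided that the spectrum does not fall steeply at indices of order $m$.

**Theorem 3.4.** *Let $m\ge5$, $k=\lfloor m/2\rfloor$, $p\ge2C_0m$ and $L=\sigma_{2C_0m}$. For every spectrum and every $\tau\ge0$,*
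$$c\Big(\frac{L}{\sigma_{k+1}}\Big)^2\frac{qm}{1+\tau}\cdot\frac{t_1^2}{p\,t_2}\le\inf_{\Theta_k(\sigma,\tau)}\Gamma(\hat\theta_k)\le\Gamma_k^*(\sigma,\tau)\le C\,\frac{qm}{1+\tau}\cdot\frac{t_1^2}{p\,t_2}.$$

*Proof.* We have $t_2\ge2C_0m\ge C_0\nu$ and $b_k\ge qm/6$. For $j>k$, we have $\sigma_j\le\sigma_{k+1}d_j$, so $T_2+m\sigma_{k+1}^2\le2\sigma_{k+1}^2t_2$. The first inequality now follows from Lemma 3.2, and the second from Theorem 3.1.

Under $\pi_{\sigma,\tau/4}$, each inequality in (2.3) fails with probability at most $1/4$, by Markov's inequality. So the infimum of the gain of a minimax estimator over $\Theta_k(\sigma,\tau)$ is at most twice its average gain. Theorem 3.2 gives the last inequality. ∎

**Corollary 3.2.** *Under the conditions of Theorem 3.4, let $\sigma_j=j^{-\alpha}$ with $\alpha\ge0$, and put $x=p/m$. Up to factors depending only on $\alpha$, both $\Gamma_k^*(\sigma,\tau)$ and the guaranteed gain of $\hat\theta_k$ equal*
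$$\frac{qm}{1+\tau}\times\begin{cases}1,&\alpha<1/2,\\ 1/\log x,&\alpha=1/2,\\ x^{1-2\alpha},&1/2<\alpha<1,\\ x^{-1}\log^2x,&\alpha=1,\\ x^{-1},&\alpha>1.\end{cases}$$

*Proof.* The ratio $L/\sigma_{k+1}$ is bounded below. With $h=2C_0m$, we have $t_s=h+\sum_{h<j\le p}(h/j)^{s\alpha}$. This has order $mx^{1-s\alpha}$, $m\log x$ or $m$, according as $s\alpha<1$, $s\alpha=1$ or $s\alpha>1$. Substitute in Theorem 3.4. ∎

The following example shows that no tuning of the earlier estimators can replace the removal of eigenvectors.

**Example 1.** Let $\theta=0$. Let $\Sigma$ have $k\ge1$ eigenvalues equal to $\lambda\ge p/3$, and all others equal to $1$. Suppose that
$$m\to\infty,\qquad k/m\to0,\qquad kp/m^2\to\infty .$$
Then the following statements hold, as we prove in Appendix B.

(i) $\Gamma(\hat\theta_k)\sim qm$.

(ii) Every sequence of estimators $X-\phi\,SS^+X$, with any random scalar $\phi$, has $\limsup\Gamma/(qm)\le0$.

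(iii) If $k\ge2q$, the same holds for $X-SS^+X\Phi$, with any random $q\times q$ matrix $\Phi$.

Up to a scale factor, the case $k=1$ includes $\Sigma=\mathbf 1\mathbf 1^\top+3I$, the second covariance matrix simulated by Foroushani and Nkurunziza (2023). The failure in (ii) then occurs for $p\gg m^2$, far outside the range of their simulations. A suitable $k$ for (iii) exists whenever $p/m\to\infty$ and $q/m\to0$.

## 4. Numerical illustration

In this section, we evaluate Theorem 3.3 for the two covariance matrices simulated by Foroushani and Nkurunziza (2023) and the three simulated by Chételat and Wells (2012). The entries are exact limits as $m\to\infty$ and $p/m\to\infty$, not simulation results.

| $\Sigma$ | $k$ | $\lim\,(1+\tau)\Gamma_k^*/(qm)$ |
|---|---|---|
| $I$ | 0 | $1$ |
| $\mathbf 1\mathbf 1^\top+3I$ | 1 | $1$ |
| half of the eigenvalues 1, half 10 | 0 | $121/202\approx0.599$ |
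| autoregressive, $\Sigma_{ij}=2^{-\lvert i-j\rvert}$ | 0 | $3/5$ |
| $2\times2$ blocks with correlation $1/2$ | 0 | $4/5$ |

In the autoregressive case, for example, $\operatorname{tr}\Sigma=p$ and $\operatorname{tr}\Sigma^2/p\to5/3$. At $\theta=0$, the estimator $\hat\theta_0$ saves about $0.6\,qm$ out of a risk of $pq$. No minimax estimator saves asymptotically more for all rotations of this matrix.

## 5. Concluding remark

In this paper, we bounded the average gain of all estimators with bounded risk in terms of the spectrum of $\Sigma$, and we showed that the bound is sharp under (3.3). When (3.3) holds with $k=0$, the only first-order improvement in guaranteed gain on the James–Stein estimator of Foroushani and Nkurunziza (2023) comes from its constant. With large eigenvalues, their class can lose almost all of the attainable gain, and $\hat\theta_k$ recovers it. We have not determined the sharp constant when $p/m$ stays bounded, or for power-law spectra with $\alpha>1/2$.

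## Appendix A. Proofs of the preliminary results

We use the following bound from Halko, Martinsson and Tropp (2011, Proposition A.3). If $\mathcal W$ is a $\nu\times\nu$ Wishart matrix with identity scale and $s\ge\nu\ge2$ degrees of freedom, then for $y>0$,
$$\mathrm P\Big(\|\mathcal W^{-1}\|>\frac{e^2s\,y^2}{(s-\nu+1)^2}\Big)\le y^{-(s-\nu+1)} . \tag{A.1}$$
Here and in the next lemma, the dimensions are arbitrary.

**Lemma A.1.** *Let $Z$ be a $\nu\times p$ standard Gaussian matrix, and let $B$ be diagonal with entries in $[0,1]$. Put $t=\operatorname{tr}B$ and $H=ZBZ^\top$. Then*

*(i)* $\ \big[\|H-tI\|\big]_{32}\le C\big(\sqrt{\nu\operatorname{tr}B^2}+\nu\big)$;

*(ii) if $\nu\ge2$ and $t\ge C_0\nu$, then $\big[\|H^{-1}\|\big]_{16}\le\big(1+C\sqrt{\nu/t}\big)/t$.*

*Proof.* (i) For a unit vector $v$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathrm P\big(|v^\top Hv-t|>2\sqrt{x\operatorname{tr}B^2}+2x\big)\le2e^{-x}.$$
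The norm $\|H-tI\|$ is at most twice the maximum of $|v^\top Hv-t|$ over a $1/4$-net of the sphere with at most $9^\nu$ points. Take $x=\nu\log9+y$, apply the union bound and integrate over $y$.

(ii) The smallest eigenvalue of $H$ is concave and nondecreasing in the diagonal of $B$. So $\mathrm E\|H^{-1}\|^{32}$ is convex and nonincreasing in that diagonal, and it is also permutation invariant. Let $s=\lfloor t\rfloor$. The diagonal of $(s/t)B$ is a convex combination of zero–one vectors with exactly $s$ ones. Hence $\mathrm E\|H^{-1}\|^{32}\le\mathrm E\|\mathcal W^{-1}\|^{32}$, with $\mathcal W$ as in (A.1).

As $C_0$ is large, $s-\nu+1\ge\max(s/2,100)$, and (A.1) gives $[\|H^{-1}\|]_{32}\le C/t$. Now use $tH^{-1}=I+(tI-H)H^{-1}$, part (i) and the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.1.** Put $g=\delta-X$. There is a finite $R_0$ such that $\mathrm E|\Sigma^{-1/2}g|^2\le R_0$ for all parameters.

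Take $\beta\in\mathbb R^{p-1}$, $\mu\in\mathbb R^q$ and $\varepsilon>0$. Let $\Sigma$ be the covariance of $(x^\top,\beta^\top x+\varepsilon z)^\top$, where $(x,z)$ is standard Gaussian in $\mathbb R^p$. Let $\theta$ have last row $\mu^\top$ and all other rows zero. The vector $h=(-\beta^\top,1)^\top$ satisfies $h^\top\Sigma h=\varepsilon^2$, so
$$\mathrm E|h^\top g|^2\le R_0\varepsilon^2. \tag{A.2}$$

Now let $\beta$ and $\mu$ be independent and standard Gaussian. Stack $X^\top$ above $Y$ and write the result as $(W_0,w)$, where $w$ is the last column. Then $W_0$ is standard Gaussian and
$$w=W_0\beta+(\mu^\top,0)^\top+\varepsilon z',$$
where $z'$ is standard Gaussian and $W_0,\beta,\mu,z'$ are independent. This also defines a joint law when $\varepsilon=0$. With $V_\varepsilon=W_0W_0^\top+\operatorname{diag}(I_q,0)+\varepsilon^2I$, we have
$$w\mid W_0\sim\mathcal N(0,V_\varepsilon),\qquad \beta\mid W_0,w\sim\mathcal N\big(W_0^\top V_\varepsilon^{-1}w,\ I-W_0^\top V_\varepsilon^{-1}W_0\big).$$

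Since $p-1\ge m$, the last $m$ rows of $W_0$ are almost surely linearly independent, and so $V_0$ is invertible. Thus the density of the data and the conditional expectation of $|h^\top g|^2$ given the data converge almost everywhere to their values at $\varepsilon=0$. By (A.2) and Fatou's lemma, $h^\top g=0$ almost surely under the law with $\varepsilon=0$.

Under that law, the data have an almost everywhere positive density. The first $q$ entries of $W_0\beta$ are observed with noise, and the last $m$ exactly. Hence the conditional support of $h$ is the whole nonempty set $\{h\in\ker Y:h_p=1\}$, which spans $\ker Y$. The columns of $g$ are therefore orthogonal to $\ker Y$ for Lebesgue almost all data. Take $A=-(YY^\top)^{-1}Yg$. ∎

**Proof of Proposition 2.2.** (i) For a fixed $\nu\times\nu$ matrix $B$, consider the vector field
$$V(Z)=B(Z-MZD).$$
We have $V\Lambda Z^\top=B(K_0-MK_1)=0$, so the derivative of $K_0$ in the direction $V$ vanishes. For every smooth, compactly supported $\varphi$, Gaussian integration by parts gives
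$$\mathrm E\big[\varphi(K_0)\{\langle Z,V\rangle-\operatorname{div}V\}\big]=0 . \tag{A.3}$$
To justify this step, note that $p>\nu$, so $Z$ has full rank along almost every line parallel to a coordinate axis. Moreover, $V$ and its first derivatives are bounded by a polynomial in $|Z|$ times $1+\|H_0^{-1}\|^2$. Such bounds are integrable by Lemma A.1(ii).

Let $z_j$ be the $j$th column of $Z$, and $e_i$ the $i$th coordinate vector. Then
$$\frac{\partial M}{\partial Z_{ij}}=\sigma_j(I-d_jM)(e_iz_j^\top+z_je_i^\top)K_1^{-1}.$$
With $B_j=B(I-d_jM)$, we obtain
$$\begin{aligned}\operatorname{div}(BMZD)&=t_1\operatorname{tr}(BM)+\sum_j\sigma_jd_j\big\{\operatorname{tr}(B_j)\,z_j^\top K_1^{-1}z_j+\operatorname{tr}(B_jz_jz_j^\top K_1^{-1})\big\}\\&=t_1\operatorname{tr}(BM)+(\nu+1)\operatorname{tr}B-\operatorname{tr}(BM)\operatorname{tr}Q-\operatorname{tr}(BMQ).\end{aligned}$$
Also $\operatorname{div}(BZ)=p\operatorname{tr}B$ and $\langle Z,V\rangle=\operatorname{tr}\{B(H_0-MH_1)\}$. Hence
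$$\langle Z,V\rangle-\operatorname{div}V=\operatorname{tr}\big(B\{H_0-(p-\nu-1)I-M\Omega\}\big).$$
As $B$ and $\varphi$ are arbitrary in (A.3), this proves (i).

(ii) The matrices $M$ and $Q$ are unchanged when $\sigma$ and $L$ are rescaled together, so we take $L=1$. Then $\sigma_j(1-d_j)=d_j(1-d_j)$ and $\sigma_j\ge d_j$. This gives
$$K_0-K_1=H_1-H_2,\qquad K_1-K_2=H_2-H_3,\qquad K_1\succeq H_2 .$$
It follows that
$$\|M\|\le1+\|H_1-H_2\|\,\|H_2^{-1}\|,\qquad\|Q\|\le1+\|H_2\|\,\|H_2^{-1}\|,\qquad0\le\operatorname{tr}Q\le\nu .$$
Since $\operatorname{tr}(D-D^2)^2\le t_2\le t_1\le p$, Lemma A.1 gives
$$\big[\|H_1-H_2\|\big]_{16}\le t_1-t_2+C\eta t_2,\qquad \big[\|H_2\|\big]_{16}\le Ct_2,$$
$$\big[\|H_2^{-1}\|\big]_{16}\le\frac{1+C\eta}{t_2},\qquad\big[\|H_0^{-1}\|\big]_{16}\le\frac{1+C\eta}{p}.$$
Therefore $[\|M\|]_8\le(1+C\eta)t_1/t_2$ and $[\|Q\|]_8\le C$.

Next, $f=|H_1-t_1I|^2$ has mean $\nu(\nu+1)t_2$ and gradient $4(H_1-t_1I)ZD$. By the Gaussian Poincaré inequality and Lemma A.1(i),
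$$\operatorname{Var}f\le16\nu\,\mathrm E\big[\|H_1-t_1I\|^2\|H_2\|\big]\le C\nu^2t_2^2 .$$
Thus $[\sqrt f\,]_4\le(1+C/\nu)\nu\sqrt{t_2}$. Since $|\Omega|\le\sqrt f+\sqrt\nu\,(\nu+\|Q\|)$, we get $[|\Omega|]_4\le(1+C\eta)\nu\sqrt{t_2}$. Hölder's inequality now gives
$$\mathrm E\big[\|H_0^{-1}\|\,|M\Omega|^2\big]\le\big[\|H_0^{-1}\|\big]_4\,\big[\|M\|\big]_8^2\,\big[|\Omega|\big]_4^2\le(1+C\eta)\frac{\nu^2t_1^2}{p\,t_2},$$
which completes the proof. ∎

## Appendix B. On the proofs of the main results

**Proof of Lemma 3.1.** (i) Condition on $Y$ and apply Stein's identity in $X$. Since $\nabla_XF_k=2S^+P_kX$, the divergence of $g_\varepsilon$ is the expression in brackets.

(ii) Fix $X$, write $F=F_k$ and $\Psi=XX^\top$, and define
$$U(Y)=YS^+P_k\Psi P_k,\qquad V(Y)=\frac{U}{(F+\varepsilon)^2}.$$
Then $Y^\top V=g_\varepsilon g_\varepsilon^\top$, so $|\Sigma^{-1/2}g_\varepsilon|^2=\langle Y\Sigma^{-1},V\rangle$. Since $|YS^+P_kX|^2=F$, we also have $|V|\le\varepsilon^{-3/2}|X|$.

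Let $s_i=\sqrt{\ell_i}$ and $u=\min(s_m,s_k-s_{k+1})$, with $u=s_m$ if $k=0$. The field $V$ is smooth on $\{u>0\}$, and we first bound its divergence at a point of that set.

After orthogonal changes of coordinates, we may assume that $Y=(\operatorname{diag}(s_i),0)$. Set $\ell_j=0$ for $j>m$. Choose a smooth function $\phi$ that equals $1$ near $\ell_{k+1},\dots,\ell_m$ and $0$ near the other eigenvalues of $S$, and let $\psi(x)=\phi(x)/x$. Locally, $U=Y\psi(S)\Psi\phi(S)$. For a smooth function $f$ with divided differences $f[\cdot,\cdot]$,
$$\frac{\partial f(S)}{\partial Y_{ij}}=s_i\,f[\ell_i,\ell_j]\,(e_ie_j^\top+e_je_i^\top).$$
Since $\phi'$ vanishes at every eigenvalue, we get, for $i\le m$ and $j\le p$,
$$\frac{\partial U_{ij}}{\partial Y_{ij}}=\psi(\ell_j)\phi(\ell_j)\Psi_{jj}+(1+\mathbb 1_{i=j})\,\ell_i\,\psi[\ell_i,\ell_j]\,\phi(\ell_j)\Psi_{jj}+\phi(\ell_i)\,\phi[\ell_i,\ell_j]\,\Psi_{ii}.$$
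After summation, only the entries $\Psi_{jj}$ with $k<j\le m$ remain. The three terms contribute to the coefficient of $\Psi_{jj}/\ell_j$ the respective amounts
$$m,\qquad-(m-k+1)-\sum_{i\le k}\frac{\ell_i}{\ell_i-\ell_j},\qquad p-m-\sum_{i\le k}\frac{\ell_j}{\ell_i-\ell_j}.$$
Hence
$$\operatorname{div}U=\sum_{j=k+1}^m\frac{\Psi_{jj}}{\ell_j}\Big(p-m-1-\sum_{i\le k}\frac{2\ell_j}{\ell_i-\ell_j}\Big)\le(p-m-1)F .$$

The derivative of $S$ in the direction $U$ is $2P_k\Psi P_k$, which acts within the range of $P_k$. So the derivative of $F$ in that direction is $-2|X^\top S^+P_kX|^2\ge-2F^2$. Since $p-m-1\ge0$, we conclude that
$$\operatorname{div}V\le\frac{(p-m-1)F}{(F+\varepsilon)^2}+\frac{4F^2}{(F+\varepsilon)^3}\le\frac{p-m+3}{F+\varepsilon}. \tag{B.1}$$

It remains to justify integration by parts. The density of $Y$ is at most a constant multiple of that of a matrix with independent $\mathcal N(0,\|\Sigma\|)$ entries. The ordered singular values of the latter have density proportional to
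$$\prod_is_i^{p-m}e^{-s_i^2/(2\|\Sigma\|)}\prod_{i<j}(s_i^2-s_j^2).$$
This contains the factor $s_m$ and, if $k\ge1$, the factor $s_k-s_{k+1}$. Therefore $\mathrm P(u\le y)=O(y^2)$ as $y\downarrow0$. Let
$$\chi_y=\min\{1,(u/y-1)_+\}\cdot\min\{1,(2-y|Y|)_+\}.$$
Since $u$ is 2-Lipschitz, $\mathrm E|\nabla\chi_y|\le(2/y)\mathrm P(u\le2y)+y\to0$. The field $\chi_yV$ is Lipschitz with compact support, so, with $X$ fixed,
$$\mathrm E\big[\chi_y|\Sigma^{-1/2}g_\varepsilon|^2\big]=\mathrm E[\chi_y\operatorname{div}V]+\mathrm E\langle\nabla\chi_y,V\rangle .$$
The last term tends to zero because $V$ is bounded. Apply (B.1) and Fatou's lemma, and then integrate over $X$. ∎

**Proof of the statements in Example 1.** The assumptions imply $p/m\to\infty$, and $T_1=T_2=p-k$. Statement (i) follows from Theorem 3.3 with $\tau=0$ and the orthogonal equivariance of $\hat\theta_k$.

For (ii) and (iii), we may take $\Sigma=\Lambda$. Write $X=\Lambda^{1/2}\zeta$, $Y=Z\Lambda^{1/2}$ and $K=YY^\top$. Then
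$$\Lambda^{-1/2}SS^+X=B\zeta,\qquad B=Z^\top K^{-1}Z\Lambda,\qquad\operatorname{tr}B=m .$$
Whatever $\phi$ or $\Phi$ is used, completing the square shows that the reduction in loss is at most
$$\frac{\langle\zeta,B\zeta\rangle^2}{|B\zeta|^2}\quad\text{in (ii)},\qquad\frac{|\zeta^\top B\zeta|^2}{\lambda_{\min}(\zeta^\top B^\top B\zeta)}\quad\text{in (iii)}. \tag{B.2}$$
It is also at most the squared norm of the projection of $\zeta$ on the column space of $Z^\top$, which is a $\chi^2_{qm}$ variable. The variables $\chi^2_{qm}/(qm)$ are uniformly integrable. It therefore suffices to show that the ratios (B.2) are $o_P(qm)$.

We use the notation of the proof of Lemma 3.2, so that $G=Z_{\rm t}Z_{\rm t}^\top$. By Lemma A.1(i), with probability tending to one, all eigenvalues of $ZZ^\top/p$, $G/p$ and $Z_{\rm h}^\top Z_{\rm h}/m$ lie in $[1/2,2]$. On this event, since $\lambda^{-1}\le3/p$, all $k$ singular values of
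$$\lambda K^{-1}Z_{\rm h}=G^{-1}Z_{\rm h}\big(\lambda^{-1}I+Z_{\rm h}^\top G^{-1}Z_{\rm h}\big)^{-1}$$
lie between $c/\sqrt m$ and $C/\sqrt m$. Also $|K^{-1}Z_{\rm t}|^2\le\operatorname{tr}K^{-1}\le2m/p$. Hence $B$ has at least $k$ singular values above $c\sqrt{p/m}$, and
$$|B|^2\le C(kp/m+m)=O(kp/m).$$

In particular, on this event $\zeta^\top B^\top B\zeta\succeq c(p/m)\mathcal W$, where, given $Z$, $\mathcal W$ is a $q\times q$ Wishart matrix with identity scale and $k$ degrees of freedom. We have $qk/\operatorname{tr}\mathcal W=O_P(1)$. If $k\ge2q$, we also have $k\|\mathcal W^{-1}\|=O_P(1)$, by the preceding bound when $q=1$ and by (A.1) otherwise. Finally,
$$\mathrm E\big[\langle\zeta,B\zeta\rangle^2\mid Z\big]\le q^2m^2+2q|B|^2,\qquad\mathrm E\big[|\zeta^\top B\zeta|^2\mid Z\big]\le qm^2+2q^2|B|^2 .$$
The two ratios in (B.2) are thus
$$O_P\Big(\frac{qm^3}{kp}+1\Big)\qquad\text{and}\qquad O_P\Big(\frac{qm^3}{kp}+q^2\Big).$$
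Both are $o_P(qm)$, since $m^2/(kp)\to0$ and, in (iii), $q\le k/2=o(m)$. ∎
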